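\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\begin{document}
\title{A Short Proof of the Superposition Theorem for the Symmetric Gaussian Primitive Diamond Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian primitive diamond channel with two relays that have equal gains, independent noises of equal variance and equal fronthaul rates. Katz, Peleg and Shamai showed that, with Gaussian codebooks, a decode and forward (DF) layer superposed on a compress and forward (CF) layer never outperforms the better of the two pure schemes. We prove this theorem in a few lines, for all powers and fronthaul rates, without differentiation. When the total rate and the fronthaul rate are fixed, the power used by superposition is a weighted average of the powers needed by DF alone and by CF alone. The same computation gives the fronthaul rate at which the preferred scheme changes.
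\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{elays} that reach a central processor through links of limited rate are the building blocks of cloud radio access networks, and the primitive diamond channel is a basic model of such a system. A relay may decode and forward (DF), or it may compress and forward (CF). Both methods, and their superposition, go back to Cover and El Gamal \cite{cover}. The Gaussian rate of distributed CF was found in \cite{sanderovich}, which also considers relays that can decode, and it was optimized over frequency in \cite{oblivious}. Time sharing between CF and DF remains the benchmark for recent upper bounds \cite{gunduz}.

Katz, Peleg and Shamai \cite[Theorem 1]{kps} justified the use of time sharing in the symmetric channel by showing that superposition is always matched by CF alone or by DF alone. The proof in \cite{kps} fixes the total power and differentiates the rate with respect to the power split, which enters both arguments of a CF formula containing a square root. It then states the solution of the stationarity equation, and determines the sign of the derivative by continuity and evaluation at selected points. A journal version appeared as \cite{kpsjournal}; our comparison and numbering refer to \cite{kps}.

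Here we fix the rate and ask for the power. A DF bit adds one bit to the system rate and one bit to the sum of the fronthaul rates, so it leaves their difference unchanged. This makes the required power an affine function of the signal to noise ratio (SNR) of the DF layer, and an affine function is smallest at an endpoint. The proof uses only the rate formulas that define the schemes.

The closest earlier argument known to us is that of Ramalingam and Wang \cite{ramalingam}, for the three-node relay channel and a particular family of jointly Gaussian distributions. They hold the compression noise fixed and ask whether the relay or the destination has the better observation. The alternative $g\le1$ or $g\ge1$ implicit in our proof is the counterpart of their two cases. We do not use their result.

The system model follows below, and Section \ref{sec:prelim} recalls the schemes. Section \ref{sec:spc} proves the theorem. The later sections give consequences: Section \ref{sec:freq} treats filtered channels, and Section \ref{sec:opt} identifies the best power split. Section \ref{sec:concl} contains closing remarks.

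\subsection{System model}
Relay $i\in\{1,2\}$ observes $Y_i=X+N_i$. The input $X$ is real Gaussian with power at most $P$, and $N_1,N_2$ are standard Gaussian noises, independent of each other and of $X$. Each relay has a noiseless fronthaul link of rate $C$ to the destination. There is no direct link and no link between the relays. Powers and fronthaul rates are finite and nonnegative. Rates are in bits per real channel use, and logarithms are to base 2.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Compress and forward}
With power $P$ and fronthaul rate $C$ per relay, distributed CF achieves the rate \cite{sanderovich}, \cite[Eq. (1)]{kps}
\begin{multline}
\label{cf}
R_{CF}(P,C)=\frac12\log\Big[1+2P\,2^{-4C}\Big(2^{4C}+P\\
-\sqrt{P^2+(1+2P)2^{4C}}\Big)\Big].
\end{multline}
We use the quadratic equation behind this formula, because that equation is linear in $P$.

\textbf{Lemma 1:} $R_{CF}(P,C)$ is the unique real solution $r$ of
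\begin{equation}
\label{implicit}
2^{2r}-1=2\left(1-2^{r-2C}\right)P .
\end{equation}

\textbf{Proof:} With $u=2^r$ and $c=2^{2C}$, Eq. (\ref{implicit}) reads
\[
u^2=1+2P(1-u/c).
\]
Its only positive root is $u=\big(\sqrt{P^2+(1+2P)c^2}-P\big)/c$. Inserting this root on the right shows that $u^2$ is the square bracket in Eq. (\ref{cf}). \hfill$\blacksquare$

The solution is nonnegative, since for $r<0$ the left side of Eq. (\ref{implicit}) is negative and the right side is not. The lemma only restates the known rate. It is the usual balance $r=\frac12\log(1+\frac{2P}{1+\sigma^2})=2C-\log(1+\frac1{\sigma^2})$, with the compression noise variance $\sigma^2$ eliminated.

\subsection{Decode and forward}
Both relays decode the message, and each forwards a different half of it. Rate $R$ therefore requires power $2^{2R}-1$ and fronthaul rate $R/2$.

\subsection{Time sharing}
DF and CF are used in disjoint fractions of the time, each with its own power and fronthaul rate, and the constraints apply to the time averages. DF alone and CF alone are special cases.

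\subsection{Superposition coding}
The input is the sum of independent Gaussian DF and CF layers with powers $P_{DF}+P_{CF}=P$. Each relay decodes the DF layer while treating the CF layer as noise, subtracts it, and compresses the remainder. The DF layer has rate
\begin{equation}
\label{d}
d=\frac12\log\left(1+\frac{P_{DF}}{1+P_{CF}}\right)=\frac12\log\frac{1+P}{1+P_{CF}}
\end{equation}
and occupies rate $d/2$ on each link, so a power split is admissible when $d\le 2C$. The rate of the CF layer and the total rate are
\begin{equation}
\label{r}
r=R_{CF}\left(P_{CF},\,C-d/2\right),\qquad R=d+r .
\end{equation}
This is the scheme of \cite[Eqs. (4), (7)--(9)]{kps}. If the DF layer is given more power or fronthaul rate than its rate requires, the surplus can be discarded first.

\section{Superposition coding analysis}
\label{sec:spc}

\textbf{Theorem 1 (Katz, Peleg and Shamai):} For all $P,C\ge0$ and every admissible power split, the superposition rate $R$ of Eqs. (\ref{d}) and (\ref{r}) is achieved by DF alone or by CF alone, with power at most $P$ and fronthaul rate at most $C$.

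\textbf{Proof:} Apply Lemma 1 to the CF layer. Since $r-2(C-d/2)=R-2C$, it gives
\begin{equation}
\label{g}
2^{2r}-1=gP_{CF},\qquad g\triangleq2\left(1-2^{R-2C}\right).
\end{equation}
If $r=0$, we drop the CF layer and are done. Otherwise $g>0$, that is, $R<2C$. By Eq. (\ref{d}) we have $P=2^{2d}-1+2^{2d}P_{CF}$, so Eq. (\ref{g}) yields
\begin{align}
P&=\left(2^{2d}-1\right)+\frac{2^{2R}-2^{2d}}{g}\label{key}\\
&\ge\min\left\{2^{2R}-1,\ \frac{2^{2R}-1}{g}\right\},\nonumber
\end{align}
because $2^{2d}-1$ and $2^{2R}-2^{2d}$ are nonnegative and sum to $2^{2R}-1$. With the first power in the minimum, DF alone achieves rate $R$ using fronthaul rate $R/2<C$. With the second power and fronthaul rate $C$, CF alone achieves rate $R$ by Lemma 1. \hfill$\blacksquare$

Time sharing includes both pure schemes, so optimal time sharing is at least as good as superposition.

Eq. (\ref{key}) has a direct meaning. Rate $R$ calls for an effective SNR of $2^{2R}-1$. The DF layer supplies part of it at a power cost of $1$ per unit, and the CF layer supplies the rest at a cost of $1/g$ per unit. Given $R$ and $C$, neither cost depends on the split, so the cheaper layer may as well supply all of it.

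\section{Frequency-selective case analysis}
\label{sec:freq}
Now let both relays see the input through the same filter $H(f)$, $0\le f\le W$, in independent noises of unit one-sided spectral density. As in \cite[Section V]{kps}, a band of width $df$ provides $2\,df$ real channel uses per second at SNR $S(f)|H(f)|^2$, where $S(f)$ is the input spectral density. Let $c(f)$ and $R(f)$ be the fronthaul rate and the system rate per channel use at frequency $f$. The total power, fronthaul rate and system rate are the integrals of $S(f)$, $2c(f)$ and $2R(f)$ over the band.

\textbf{Corollary 1:} Suppose that each frequency uses the superposition scheme of Section \ref{sec:prelim}, with parameters measurable in $f$. The same system rate is achieved, with no more power or fronthaul rate, by using only DF or only CF at each frequency.

\textbf{Proof:} Send nothing where $H(f)=0$. Elsewhere apply Theorem 1 with $P=S(f)|H(f)|^2$ and $C=c(f)$. The replacement is given by explicit formulas, so it is measurable. It preserves $R(f)$ and increases neither $S(f)$ nor $c(f)$. \hfill$\blacksquare$

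\section{Optimal solution properties}
\label{sec:opt}
We return to the flat channel. The derivative analysis of \cite{kps} also shows how the rate varies with the split, and locates the transition between DF and CF at
\[
C_{TH}=\frac{R_0+1}{2},\qquad R_0\triangleq\frac12\log(1+P).
\]
These facts were not needed for Theorem 1, but they too follow from Eq. (\ref{g}).

\textbf{Proposition 1:} Fix $P>0$ and $C\ge0$. As $P_{CF}$ increases through its admissible interval, the superposition rate $R$ moves from the DF rate $\min\{R_0,2C\}$ to the CF rate $R_{CF}(P,C)$. It is
\begin{enumerate}
\item strictly increasing if $C>C_{TH}$,
\item strictly decreasing if $C<C_{TH}$,
\item constant and equal to $R_0$ if $C=C_{TH}$.
\end{enumerate}

\textbf{Proof:} See the Appendix.

\textbf{Corollary 2:} If $P>0$ and $C=C_{TH}$, time sharing achieves a strictly higher rate than every admissible superposition split.

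\textbf{Proof:} Every split has rate $R_0$. Now use power $P$ throughout, with DF at fronthaul rate $C-\frac12=R_0/2$ for half of the time and CF at fronthaul rate $C+\frac12$ for the other half. The first phase has rate $R_0$. The second has rate greater than $R_0$, by Proposition 1 applied at $C+\frac12$. \hfill$\blacksquare$

For $P=3$ and $C=1$, a point studied numerically in \cite{kps}, superposition gives $1$ bit. The schedule above gives $\frac12+\frac12\log\frac{\sqrt{457}-3}{8}\approx1.10$ bits.

\section{Conclusions and outlook}
\label{sec:concl}
The superposition theorem of \cite{kps} follows from the power identity (\ref{key}), with no need to find stationary points or the transition rate. The theorem compares specific Gaussian schemes on the symmetric channel, and it is not an upper bound on capacity. We have not revisited the separate results of \cite{kps} on optimal allocation across frequencies. With unequal relays the CF rate no longer obeys Eq. (\ref{implicit}), and it would be of interest to determine when superposition helps in that setting.

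\appendices
\section{Proposition 1 Proof}
By Eq. (\ref{d}), the admissible interval is
\[
\max\{0,(1+P)2^{-4C}-1\}\le P_{CF}\le P.
\]
At its left end $d=\min\{R_0,2C\}$, and the CF layer has no power or no fronthaul rate, so $r=0$. At its right end $d=0$ and $r=R_{CF}(P,C)$.

Put $R_1=2C-1$, so that $R_1-R_0=2(C-C_{TH})$, and put
\[
w=2^{2d}P_{CF}=\frac{(1+P)P_{CF}}{1+P_{CF}},
\]
which is nonnegative and strictly increasing in $P_{CF}$. Eq. (\ref{g}) holds for every admissible split. Multiplying it by $2^{2d}$ and using Eq. (\ref{d}) gives $2^{2R}=1+P+(g-1)w$. Since $g-1=1-2^{R-R_1}$, the rate $R$ is the unique zero of the strictly increasing function
\[
F_w(x)=2^{2x}-2^{2R_0}+w\left(2^{x-R_1}-1\right).
\]
If $R_1=R_0$, this zero is $R_0$ for every $w$. If $R_1>R_0$, then $F_w(R_1)>0$ and hence $R<R_1$. For $w'>w$ we then have
\[
F_{w'}(R)=(w'-w)\left(2^{R-R_1}-1\right)<0,
\]
so the zero of $F_{w'}$ is larger than $R$. If $R_1<R_0$, the same steps give $R>R_1$ and $F_{w'}(R)>0$, so the zero of $F_{w'}$ is smaller than $R$. \hfill$\blacksquare$

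\end{document}
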